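# The Interferometric Graph Transform Measures Wasserstein Distances Between Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

On a community graph, the Interferometric Graph Transform (IGT) concentrates around the Expected IGT (E-IGT) of each community. We determine when two communities have different E-IGTs, and how far apart the isometries can place them. Unless the attributes lie on a line, the E-IGTs of order three determine exactly the mean and, up to a sign, the centered law. This identification is stable. For bounded non-degenerate attributes, the best E-IGT distance at logarithmic order is the 1-Wasserstein distance, up to logarithmic factors and a polynomial in the dimension. After a label-free coloring of the nodes, the answer becomes exact. On any graph, one semidefinite program describes the features available at all depths and widths, and the best separation of two communities is their 2-Wasserstein distance. The same idea gives an axiomatic characterization of that distance.

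## 1 Introduction

Graph Convolutional Networks [6] label nodes accurately, but it is hard to say which properties of the data their features retain. The Interferometric Graph Transform of Grinsztajn, Leconte, Preux and Oyallon [1] is a model in which this question can be posed precisely. Each layer outputs a local average, subtracts it, applies a learned isometry and takes absolute values. Under a Stochastic Block Model (SBM), the features of a node approach the E-IGT of its community, which is the expected scattering transform of Mallat and Waldspurger [2].

Concentration is half of what labeling requires. The E-IGTs of different communities must also be far apart. The known general inequality goes the other way: their distance is at most the Wasserstein distance $\mathcal W_2$ between the attribute laws [1, 2]. Mallat and Waldspurger propose the separation of classes as the ideal criterion for the isometries. To our knowledge, it was not known when this separation can be made positive, let alone how large it can be.

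The architecture makes the question delicate. It has no biases and no skip connections. Every channel is folded at its own mean at every layer, and the energy of the layers tends to zero whatever the weights.

Our main result is a converse to the contraction inequality, for the unmodified architecture. We identify exactly what the E-IGT determines (Theorem 1). We then prove that it separates two symmetric laws at distance $\mathcal W_1=\delta$ by $\delta/\log^{3/2}(1/\delta)$, up to a constant, at order $O(\log(1/\delta))$ (Theorem 2).

We next allow a coloring of the input, and reduce the optimization over all isometries, on any graph, to a semidefinite program (Theorem 3). For communities, its constraints are exactly the pairwise $\mathcal W_2$ distances (Corollary 1). Finally, the two properties behind the contraction inequality characterize $\mathcal W_2$ (Theorem 4). Widths are finite but unrestricted throughout.

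Sec. 3.1 recalls the definitions and Sec. 3.2 states the main results. Sec. 3.3 transfers them to the SBM, and Sec. 3.4 treats the optimization problem. Sec. 4 shows by examples what cannot be improved. The longer proofs are in the Appendix.

## 2 Related Work

The IGT [1, 3] descends from the Scattering Transform [4]. The closest earlier work is [2], which proves that the expected transform is non-expansive and preserves energy. There and in [5], deep coefficients are related to the tail of the law. These works do not recover the law or bound the distance between two transforms from below by a transport distance.

A second line of work concerns Lipschitz networks. Anil, Lucas and Grosse [7] asked whether spectral-norm constraints preserve universality, and this has recently been established [8]; see also [9]. For maps on probability measures, [10] approximates $\mathcal W_1$-Lipschitz functions by Transformers, and [11] approximates continuous functions on Wasserstein spaces by DeepSets. These architectures have free biases, and [10, 11] also allow unconstrained linear maps. The IGT has neither, and it sees the graph only through the filters $A$ and $I-A$. The folding step in Lemma 3 is a finite instance of the phenomenon of [8, 9].

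We borrow several tools. Theorem 2 uses stable phase retrieval [13], sawtooth functions [14] and Fourier features [15]. Node colorings are a standard way to strengthen graph networks [16]. The proof of Theorem 3 adapts an idea of Belovs and Yolcu [17] from quantum query complexity: a small copy of a feasible solution acts as a catalyst and is restored at each step.

## 3 Framework

**Notations.** Attribute vectors are rows. We write $\|\cdot\|$ for the Euclidean or Frobenius norm of data and for the operator norm of weights. An *isometry* is a real matrix $W$ with $WW^T=I$, and a *contraction* has norm at most 1. The modulus $|\cdot|$ acts entrywise. We write $\mu F=\int F\,d\mu$, and $\mathcal W_p$ for the Euclidean $p$-Wasserstein distance. The all-ones $n\times n$ matrix is $\mathbf J_n$.

### 3.1 Definition of the IGT and the E-IGT

Let $X\in\mathbb R^{n\times P}$ be the node attributes, and let $A$ be a symmetric averaging matrix with $0\preccurlyeq A\preccurlyeq I$. The IGT is
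$$U_0=X,\qquad U_{m+1}=|(I-A)U_mW_m|,\qquad S^NX=\{AU_0,\dots,AU_N\}.$$
It is 1-Lipschitz in $X$ [1, Prop. 1]. For an integrable random vector $X$ with law $\mu$, the E-IGT is
$$\bar U_0=X,\qquad \bar U_{m+1}=|(\bar U_m-\mathbb E\bar U_m)W_m|,\qquad \bar S^N\mu=\{\mathbb E\bar U_0,\dots,\mathbb E\bar U_N\}.$$
For square-integrable laws and any isometries, [2, Thm. 2.1] gives
$$\|\bar S^\infty\mu-\bar S^\infty\nu\|\le\mathcal W_2(\mu,\nu),\qquad \|\bar S^\infty\mu\|^2=\mathbb E\|X\|^2.\tag{1}$$
We study the best separation at order $N$,
$$D_N(\mu,\nu)=\sup_{\{W_m\}}\|\bar S^N\mu-\bar S^N\nu\|.$$

**Lemma 1.** *The layers of a cascade built with contractions are blocks of columns of the layers of a cascade built with isometries. Finitely many cascades can be run in parallel, with their layers $m\ge1$ multiplied by $\sqrt{\lambda_k}$, whenever $\lambda_k\ge0$ and $\sum\lambda_k=1$.*

*Proof.* Replace a contraction $M$ by $(M,(I-MM^T)^{1/2})$, and use the identity on the added columns at later layers. For the second claim, concatenate the first isometries with weights $\sqrt{\lambda_k}$, then use block-diagonal matrices. ∎

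The E-IGT is not linear in the law. To compare two laws, we freeze the means of $\mu$:
$$\Phi_0(x)=x,\qquad \Phi_{m+1}=|(\Phi_m-\mu\Phi_m)W_m|.$$
Each *frozen layer* $\Phi_m$ is 1-Lipschitz.

**Lemma 2.** *Let $Y\sim\nu$ have layers $Y_m$. Put $d_N=\|\bar S^N\nu-\bar S^N\mu\|$ and $b_m=\nu\Phi_m-\mu\Phi_m$. Then*
$$\|Y_m-\Phi_m(Y)\|\le\sqrt m\,d_m,\qquad \|b_m\|\le\sqrt{m+1}\,d_m,\qquad d_N^2\le4\sum_{m\le N}\|b_m\|^2.$$

*Proof.* Let $e_m=Y_m-\Phi_m(Y)$ and $\Delta_m=\mathbb EY_m-\mu\Phi_m=\mathbb Ee_m+b_m$. Then $e_0=0$ and $\|e_{m+1}\|\le\|e_m-\Delta_m\|$. Hence $\|e_m\|\le\sum_{k<m}\|\Delta_k\|$, which gives the first two bounds. Moreover,
$$\mathbb E\|e_{m+1}\|^2\le\mathbb E\|e_m\|^2-\|\mathbb Ee_m\|^2+\|b_m\|^2.$$
Summing gives $\sum_{m\le N}\|\mathbb Ee_m\|^2\le\sum_{m\le N}\|b_m\|^2$, and the last bound follows. ∎

### 3.2 Discriminative power of the E-IGT

Let $\mu^\circ$ be the law of $\epsilon(X-\mathbb EX)$, where $\epsilon$ is an independent uniform sign. The first layer is an even function of $X-\mathbb EX$, so
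$$\|\bar S^N\mu-\bar S^N\nu\|^2=\|\mathbb EX-\mathbb EY\|^2+\|\bar S^N\mu^\circ-\bar S^N\nu^\circ\|^2.\tag{2}$$
Every later layer also forgets a sign. Outside dimension one, only the first loss is unavoidable.

**Theorem 1.** *Let $\mu,\nu$ be integrable laws on $\mathbb R^P$, with $\mu$ not carried by an affine line. The following are equivalent:*

1. *$\bar S^3\mu=\bar S^3\nu$ for all isometries.*
2. *$\bar S^N\mu=\bar S^N\nu$ for all $N$ and all isometries.*
3. *$\mu$ and $\nu$ have the same mean, and $\mu^\circ=\nu^\circ$.*

By (2), it suffices to quantify this for symmetric laws, meaning laws invariant under $x\mapsto-x$.

**Theorem 2.** *Let $\mu$ be a symmetric law on $[-1,1]^P$ whose marginal on the first two coordinates is not carried by two lines through the origin. There is a constant $C$, depending only on this marginal, such that the following hold for every $N\ge1$.*

*(a) For every symmetric law $\nu$ on $[-1,1]^P$,*
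$$\frac{D_N(\mu,\nu)}{2\sqrt N}\ \le\ \mathcal W_1(\mu,\nu)\ \le\ CP^2\left(N^{3/2}D_N(\mu,\nu)+2^{-N}\right).$$

*(b) There is a single sequence of isometries, depending only on $\mu$ and $N$, such that for every such $\nu$,*
$$\mathcal W_1(\mu,\nu)\le CP^2\left(N^{3/2}\|\bar S^\infty\mu-\bar S^\infty\nu\|+2^{-N}\right).$$

If $\delta=\mathcal W_1(\mu,\nu)>0$, the order $N=\lceil\log_2(2CP^2/\delta)\rceil$ therefore achieves
$$D_N(\mu,\nu)\ge\frac{\delta}{2CP^2N^{3/2}}.$$
The exponent of $\delta$ is one in every dimension, and neither law needs a density. After a rotation and a rescaling, the theorem applies to every compactly supported symmetric $\mu$ that is not carried by two lines through the origin.

The proof manufactures biases from the law itself. Three functions with disjoint supports can be carried through a layer while losing only a factor $\sqrt3$ in amplitude. A sawtooth cascade needs biases that shrink by a factor 2 per layer. Since $\sqrt3<2$, these three functions supply all the biases at a bounded total cost.

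### 3.3 Graph model

Consider an SBM with a fixed number of communities, each containing a proportion of the $n$ nodes that is bounded below. Edges have probability $p$ within communities and $q$ between them. The attributes are independent of each other and of the graph, with a square-integrable law $\mu_a$ in community $a$. Let $A=\mathcal A_{\rm norm}^J$, where $\mathcal A_{\rm norm}$ is the normalized adjacency matrix with self-loops and $J\ge2$ is fixed and even. We need only a qualitative form of the concentration studied in [1].

**Proposition 1.** *Suppose that $np\to\infty$ and $q/p\to0$, and let $a(i)$ be the community of node $i$. For fixed $N$ and fixed isometries,*
$$\frac1n\sum_i\|(S^NX)_i-\bar S^N\mu_{a(i)}\|^2\to0\quad\text{in probability}.$$

Thus, when two communities have distinct E-IGTs, the bisecting hyperplane labels all but $o(n)$ of their nodes correctly, with any margin less than half the distance between the E-IGTs. Theorem 1 says when such isometries exist, and Theorem 2 estimates the best margin.

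### 3.4 Optimization over all isometries

A preprocessing that uses no labels removes both the sign ambiguity and the losses in Theorem 2. Fix a number of colors $r$ and a constant $B\ge0$. A node with attributes $x$ and color $c$ receives the input $(B,x)\otimes e_c$. In other words, it writes $(B,x)$ in one of $r$ blocks.

For a law $\mu$, let $\hat\mu$ be the law obtained with an independent uniform color. Proposition 1 applies to these laws on the original graph.

On a fixed finite graph, we give each node one copy per color and use $\hat A=A\otimes\mathbf J_r/r$. All copies of a node have the same IGT features. The resulting $n$-row matrix $S$ is a *colored IGT*. The case $r=1$, $B=0$ is the original IGT. A *read-out* is a matrix $SL$ with $\|L\|\le1$.

For a symmetric matrix $G$, put $\mathcal D(G)_{ij}=G_{ii}+G_{jj}-2G_{ij}$. Thus $\mathcal D(XX^T)_{ij}=\|x_i-x_j\|^2$.

**Theorem 3.** *Fix $A$, $X$ and $d$. Let $\mathcal Z$ be the set of $Z\in\mathbb R^{n\times d}$ for which some $\Sigma\succcurlyeq0$ satisfies*
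$$ZZ^T\preccurlyeq A\Sigma A,\qquad \mathcal D(A\Sigma+\Sigma A-A\Sigma A)\le\mathcal D(XX^T)\quad\text{entrywise}.\tag{3}$$
*As $r$, $B$, $N$, the isometries and $L$ vary, the read-outs of colored IGTs form a dense subset of $\mathcal Z$.*

By a Schur complement, (3) is a system of linear matrix inequalities in $(Z,\Sigma)$. The infimum of any continuous convex loss over all depths, widths and weights is therefore the value of a convex program of size polynomial in $n$ and $d$. For communities, Kantorovich duality makes the constraints explicit.

**Corollary 1.** *Let $\mu_1,\dots,\mu_K$ be square-integrable laws on $\mathbb R^P$. A family $(s_a)_{a\le K}$ in $\mathbb R^d$ is a limit of families $((\bar S^N\hat\mu_a)L)_{a\le K}$, with $\|L\|\le1$, if and only if*
$$\|s_a-s_b\|\le\mathcal W_2(\mu_a,\mu_b)\quad\text{for all }a,b.\tag{4}$$
*In particular,*
$$\sup_{r,B,N}D_N(\hat\mu,\hat\nu)=\mathcal W_2(\mu,\nu).$$

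For colored attributes, this evaluates the criterion proposed in [2]. Given class proportions $p_a$, the supremum of $\sum p_ap_b\|\bar S^N\hat\mu_a-\bar S^N\hat\mu_b\|^2$ is the maximum of $\sum p_ap_b\|s_a-s_b\|^2$ under (4).

The contraction inequality in (1) rests on two facts: a modulus is 1-Lipschitz, and centering obeys Pythagoras' identity. No other divergence is compatible with both.

**Theorem 4.** *Let $\Delta(X,Y)\in[0,\infty)$ be defined for finitely valued random vectors in a common Euclidean space of any dimension, and let it depend only on their two laws. Suppose that*

1. *$\Delta(X,X)=0$;*
2. *$\Delta(F(X),F(Y))\le\Delta(X,Y)$ for every 1-Lipschitz map $F$ between Euclidean spaces;*
3. *$\Delta(X,Y)=\|\mathbb EX-\mathbb EY\|^2+\Delta(X-\mathbb EX,Y-\mathbb EY)$.*

*Then $\Delta=\mathcal W_2^2$.*

No symmetry, continuity, convexity or triangle inequality is assumed.

## 4 Examples

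### 4.1 Synthetic examples

The synthetic experiment of [1] compares two centered Gaussians. In this case no colors are needed to reach $\mathcal W_2$. For non-degenerate centered Gaussians, the optimal coupling is $Y=XT$ with $T$ symmetric positive definite. Let $W_0$ diagonalize $T$, with eigenvalues $\lambda_k$, and take $W_m=I$ afterwards. Homogeneity and (1), applied to each coordinate, give
$$\|\bar S^\infty\mu-\bar S^\infty\nu\|^2=\sum_k(\lambda_k-1)^2\,\mathbb E(XW_0)_k^2=\mathcal W_2^2(\mu,\nu).$$

The hypothesis of Theorem 1 cannot be dropped. Let $Z\in[-1,1]$ be centered and not symmetric. The scalar variables $\epsilon(1+Z)$ and $\epsilon(1-Z)$ have different symmetric laws. Their first layers have the same mean and their second layers coincide, so all their E-IGTs agree.

### 4.2 Ablations

We remove in turn the colors, the adaptation of the isometries to both laws, and the depth.

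**Proposition 2.** *(a) If $\mu$ and $\nu=(1+th)\mu$ are symmetric laws, with $t\ge0$, $|h|\le1$ and $X\sim\mu$, then $D_\infty(\mu,\nu)\le2t(\mathbb E\|X\|^2)^{1/2}$.*

*Now let $\mu$ be uniform on $[-1,1]^P$, let $1/\delta$ be a positive integer, and let $N\ge1$.*

*(b) For any fixed isometries, some symmetric $\nu$ on $[-1,1]^P$ satisfies*
$$\mathcal W_1(\mu,\nu)\ge\frac{2^{-P}\delta}{2\pi},\qquad \|\bar S^N\mu-\bar S^N\nu\|\le2\sqrt N\,\delta^{1+P/2}.$$

*(c) The law $\nu=(1+\cos(2\pi x_1/\delta))\mu$ satisfies $\mathcal W_1(\mu,\nu)\ge\delta/(4\pi)$ and $D_N(\mu,\nu)\le C^N\sqrt P\,\delta^{5/4}$, with $C$ absolute.*

For finitely supported $\mu$ and fixed $h\neq0$, the distance $\mathcal W_2$ in (a) is of order $\sqrt t$. Corollary 1 thus fails without colors, even up to a constant. By (b), a separation of order $\delta$ requires order at least a constant times $\delta^{-P}$ if the isometries are chosen before $\nu$. By (c), the logarithmic order in Theorem 2(a) is necessary at any width.

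*Proof.* In each case $b_0=0$, and we apply the last bound of Lemma 2.

(a) For $m\ge1$, positivity of $\Phi_m$ gives $\|b_m\|\le t\|\mu\Phi_m\|$. Use (1).

(b) Divide $[-1,1]^P$ into cubes of side $\delta$, and give an independent uniform sign $\epsilon$ to each pair of opposite cubes. Put $\beta(x)=\prod_k\sin(2\pi|x_k|/\delta)$ and $\nu=(1+\epsilon\beta)\mu$. The 1-Lipschitz function $\delta\epsilon\beta/(2\pi)$ gives the bound on $\mathcal W_1$. Since $\beta$ has mean zero on each cube and $\Phi_m$ is 1-Lipschitz,
$$\mathbb E_\epsilon\|b_m\|^2\le2P\delta^2(\delta/2)^P\le\delta^{2+P}.$$
Sum over $m$ and choose signs that do no worse than the average.

(c) The function $\delta\cos(2\pi x_1/\delta)/(2\pi)$ gives the bound on $\mathcal W_1$. Let $s=5/4$. We have $\||g|\|_{H^s}\le C\|g\|_{H^s}$ on $\mathbb R$ [18], hence also for the quotient norm on $(-1,1)$. Isometries preserve the vector-valued $H^s$ norm, and $\|\mu\Phi_m\|\le\sqrt P$. By induction, $x_1\mapsto\Phi_m(x)$ has $H^s$ norm at most $C^{m+1}\sqrt P$.

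The function $\cos(2\pi x_1/\delta)1_{[-1,1]}$ is the second derivative of $(\delta/2\pi)^2(1-\cos(2\pi x_1/\delta))1_{[-1,1]}$. By interpolation, its $H^{-s}(\mathbb R)$ norm is $O(\delta^s)$. Pairing the two estimates bounds $\|b_m\|$. ∎

## 5 Conclusion

The E-IGT loses one sign. Under a mild non-degeneracy condition it determines everything else, with a margin nearly linear in the Wasserstein distance. With colors, the range of the IGT is a convex set with an explicit description, and its non-expansiveness bound is sharp for every pair of communities.

Our constructions may be very wide, and we do not show that the greedy criterion of [1] finds them. The powers of $P$ and $N$ in Theorem 2 are not claimed to be optimal. The best separation under a width budget remains open.

## 6 Appendix

### 6.1 Proof of Theorem 1

By (2), only the implication from 1 to 3 needs proof. Order zero gives equal means, so we may assume that $X\sim\mu$ and $Y\sim\nu$ are centered. By Lemma 1 and homogeneity, statement 1 holds with arbitrary matrices in place of isometries.

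Let $\mathcal H$ be the space of continuous even functions that are positively homogeneous of degree one. The functions $|\langle w,\cdot\rangle|$ span a dense subspace of $\mathcal H$ for the uniform norm on the sphere. This is the dual form of the injectivity of the cosine transform on even measures [12, §3.5]. Since $\mathbb E|Z|=2\mathbb EZ_+$ for centered $Z$, orders one and two give, for all $h\in\mathcal H$,
$$\mathbb Eh(X)=\mathbb Eh(Y),\qquad \mathbb E(h(X)-\mathbb Eh(X))_+=\mathbb E(h(Y)-\mathbb Eh(Y))_+.\tag{5}$$
Write $[x]$ for the line spanned by $x\ne0$. By the first identity, the measure $\rho(O)=\mathbb E[\|X\|1_{[X]\in O}]$ on projective space is the same for $X$ and $Y$.

**Case 1: the support of $\rho$ contains at least three lines.** We use only (5). Every line has an open neighborhood $V$ whose closure misses two lines of the support. Choose non-negative $h_1,h_2\in\mathcal H$ of mean one, vanishing on $V$, with $h_1h_2=0$.

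Let $g\in\mathcal H$ be non-negative and vanish outside $V$, and let $b>0$. The function $h=g-(\mathbb Eg(X))h_1+bh_2$ has mean $b$, and
$$(h-b)_+=(g-b)_++b(h_2-1)_+.$$
Applying (5) to $h$ and $h_2$ gives $\mathbb E(g(X)-b)_+=\mathbb E(g(Y)-b)_+$ for every $b>0$. Hence $g(X)$ and $g(Y)$ have the same law.

For open $O\subset V$, let $g$ increase to $\|x\|1_{[x]\in O}$. We obtain
$$\mathbb P(\|X\|>b,[X]\in O)=\mathbb P(\|Y\|>b,[Y]\in O).$$
These events form a generating $\pi$-system over $V$, and finitely many sets $V$ cover projective space. Thus $\mu^\circ=\nu^\circ$ away from the origin, and therefore everywhere.

**Case 2: the support of $\rho$ consists of two lines.** Both laws are carried by these lines. Let $M$ map them onto the coordinate axes of $\mathbb R^2$. Then $X'=|XM|$ and $Y'=|YM|$ lie on the boundary $\Gamma$ of the positive quadrant, and have a common mean $m$ in its interior. It suffices to show that the difference $\sigma$ of their laws vanishes. Equality up to order three means that $X'-m$ and $Y'-m$ satisfy (5).

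If Case 1 applies to this pair, then $\sigma$ is odd under $x\mapsto2m-x$. It is then carried by $\Gamma\cap(2m-\Gamma)=\{(2m_1,0),(0,2m_2)\}$, which lies on a line through $m$. Otherwise both laws are carried by two lines through $m$. In either case, $\sigma$ is carried by two distinct lines through $m$.

On each of these lines $\ell$,
$$\int_\ell(x-m)\,d\sigma=0,\qquad\int_\ell\|x-m\|\,d\sigma=0.$$
The first identity follows from the equality of means and the independence of the two directions. The second follows from (5). Each half-line from $m$ meets $\Gamma$ at most once, so these identities force $\sigma=0$. ∎

### 6.2 Proof of Theorem 2

The left inequality in (a) follows from Lemma 2, since $b_0=0$ and $\|b_m\|\le\mathcal W_1$. For the other claims we may assume $N\ge7$, because $\mathcal W_1\le2\sqrt P$. Constants $C$ depend only on the two-dimensional marginal.

**Step 1: the cost of a function.** Let $F$ be a continuous map from $[-1,1]^P$ to a real Hilbert space. Define $[F]_m$ as the infimum of those $c$ for which $F$ is a uniform limit of maps $M\Phi_m+b$. Here $\Phi_m$ is a frozen layer for some isometries, $M$ is linear with $\|M\|\le c$, and $b$ is constant.

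This cost is lower semicontinuous under uniform convergence, and $[MF]_m\le\|M\|[F]_m$. It is also subadditive. Indeed, if two networks with read-out norms $c,c'$ run in parallel with weights $c/(c+c')$ and $c'/(c+c')$, their sum has a read-out of norm at most $c+c'$.

When $F$ takes values in a space $L^2(\Omega)$, we may take $M$ and $b$ with values in the step functions on finitely many disjoint sets of finite measure. These form a Euclidean space on which the modulus acts coordinatewise. Lemmas 1 and 2 therefore give
$$\big[\,|F-\mu F|\,\big]_{m+1}\le[F]_m,\tag{6}$$
$$\|\nu F-\mu F\|\le\sqrt{m+1}\,[F]_m\,D_m(\mu,\nu).\tag{7}$$
Moreover, for each $\varepsilon>0$ there is a network, independent of $\nu$, for which
$$\big\|(\nu F^2)^{1/2}-(\mu F^2)^{1/2}\big\|_{L^2(\Omega)}\le(1+\sqrt m)[F]_m\,d_\infty+\varepsilon.\tag{8}$$

To prove (8), note that $F\mapsto(\nu F^2)^{1/2}$ is 1-Lipschitz for the uniform norm, and that $d_\infty\le2\sqrt P$. We may thus assume that $F=M\Phi_m+b$ takes values in $\mathbb R^k$, with $\|M\|\le1$. Continue the cascade with $M$ and then with identities. By (1), the root mean square of each coordinate of $MY_m+b$ is the norm of its scalar E-IGT. The vectors of these root mean squares for $\nu$ and for $\mu$ differ by at most $d_\infty$. Replacing $Y_m$ by $\Phi_m(Y)$ costs at most $\sqrt m\,d_\infty$, by Lemma 2.

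**Step 2: three persistent functions.** By the hypothesis on $\mu$, there are non-negative, even, continuous, piecewise linear, positively homogeneous functions $h_1,h_2,h_3$ of $(x_1,x_2)$, with $\mu h_i=1$ and $h_ih_j=0$ for $i\ne j$. Each is a finite linear combination of functions $|\langle w,\cdot\rangle|$: subtracting such terms removes its kinks and leaves an even linear function. Hence $[h_i]_1\le C$.

Let $g=(g_1,g_2,g_3)$ be any triple of non-negative functions of mean one with $g_ig_j=0$ for $i\neq j$. The differences $g_i-g_j$ are centered, and $|g_i-g_j|=g_i+g_j$. The map $g\mapsto(g_i-g_j)_{i<j}$ has norm $\sqrt3$, and the map $(g_i+g_j)_{i<j}\mapsto g$ has norm 1. By (6),
$$[g]_{m+1}\le\sqrt3\,[g]_m.$$

In particular $[h_i]_m\le C$ for $m=1,2,3$. For $b\ge0$, the function $u=h_1-h_2+b(h_3-1)$ is centered, and
$$(h_1-b)_+=u_+-b(h_3-1)_+.$$
Using $u_+=(u+|u|)/2$ and (6), we see that every continuous function of one $h_i$ with finitely many affine pieces has finite cost at layers 2 and 3.

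From now on, let $g_i$ be $(h_i-\frac12)_+$ divided by its mean, which is positive. Then
$$[g_i]_m\le C3^{m/2}\qquad(m\ge2).\tag{9}$$

**Step 3: localization.** There is an absolute $\alpha>0$ and, for each $P$, a contraction $W\in\mathbb R^{P\times3P}$ such that $\xi(x)=|xW|$ satisfies
$$\|\xi(x)-\xi(y)\|\ge\alpha\min(\|x-y\|,\|x+y\|).$$
A normalized Gaussian matrix has this property with positive probability [13]. Note that $[\xi]_1\le1$.

Since both laws are symmetric, $\mathcal W_1=\nu f-\mu f$ for some even 1-Lipschitz $f$ with $f(0)=0$. By Lipschitz extension and truncation, $f=f^*(\xi)$ for a $1/\alpha$-Lipschitz function $f^*$ on $\mathbb R^{3P}$ with $|f^*|\le\sqrt P$.

The functions
$$\zeta_i=\min(4h_i,1)+\frac13\Big(1-\sum_j\min(4h_j,1)\Big)$$
form a partition of unity. We estimate $(\nu-\mu)(\zeta_3f)$; the other two terms are treated in the same way. The function $\zeta_3$ vanishes outside $R=\{h_1\le\frac14,\ h_2\le\frac14\}$.

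Let $\tau$ equal 1 on $[0,\frac14]$, equal 0 on $[\frac12,\infty)$, and be affine in between. Put
$$s=2(1-h_1),\qquad s'=\tau(h_2)-\mu(\tau(h_2))\,g_1,\qquad\chi=|s'|.$$
Both $s$ and $s'$ are centered. On $R$ we have $s\ge1$ and $s'=1$. Also $\chi g_2=0$, $\chi\le C$ and $[\chi]_3\le C$.

Set $T=2\sqrt P$ and define, coordinatewise,
$$\mathcal C(F,s)=\tfrac12\big(|F+Ts|-|F-Ts|\big).$$
Its $k$-th coordinate is bounded in modulus by $\min(|F_k|,T|s|)$, and equals $F_k$ where $Ts\ge|F_k|$. Let
$$F'=\mathcal C(\xi-\mu\xi,s),\qquad F''=\mathcal C(F'-\mu F',s').$$
Two applications of (6) give $[F'']_3\le CP$. The coordinates of $F''$ are bounded by $T\chi$, and $F''=\xi-\xi_0$ on $R$, for a constant vector $\xi_0$.

Let $Q=3P+1$. Define $z=(F'',\sqrt P\,\zeta_3)/\chi$ where $\chi>0$, and $z=0$ elsewhere. Then $z\in[-T,T]^Q$ and $[\chi z]_3\le CP$. Finally, define on $\mathbb R^{3P}\times\mathbb R$
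$$\tilde f(v',v'')=\min\big((v'')_+/\sqrt P,\,1\big)\,f^*(v'+\xi_0).$$
This function is $C$-Lipschitz and bounded by $\sqrt P$. Since $\chi=1$ wherever $\zeta_3>0$,
$$\zeta_3f=\chi\tilde f(z)=\chi^2\tilde f(z).\tag{10}$$
The maps $\chi$ and $z$ do not depend on $\nu$ or $f$.

**Step 4: biases.** For continuous $G:[-T,T]^Q\to L^2(\Omega)$ and $m\ge3$, put $c_m(G)=[\chi G(z)]_m$. If $F=\chi G(z)$, then $F-(\mu F)g_2$ is centered. Since $\chi g_2=0$,
$$|F-(\mu F)g_2|=|F|+|\mu F|\,g_2.$$
By (6) and (9), this gives the first of the bounds
$$c_{m+1}(|G|)\le c_m(G)+C3^{m/2}\sup\|G\|,\qquad c_m(b)\le C3^{m/2}\|b\|.\tag{11}$$
The second, for constants $b$, follows by iterating the first with $G=1$.

Every $\phi\in C^2[-1,1]$ can be written $\phi(u)=\int_{[-1,1]}|u-b|\,d\sigma(b)$ for a finite signed measure $\sigma$; atoms at $\pm1$ supply the affine part. Therefore, if $\Omega$ is a probability space and $|G|\le a$ pointwise,
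$$c_{m+1}\big(a\,\phi(G/a)\big)\le C_\phi\big(c_m(G)+3^{m/2}a\big).\tag{12}$$

**Step 5: one scale.** Let $a_j=2^{1-j}QT$, so that $a_0\le CP^{3/2}$. Give $\Omega=[-1,1]^Q$ the probability density $\prod_k\cos^2(\pi\omega_k/2)$. Fix $j\ge0$ and consider
$$G(v)(\omega)=\langle\omega,v\rangle-a_j/4.$$
Its linear part has norm at most 1, so $c_3(G)\le Ca_0$. Also $|G|\le a_0$.

The functions $\Lambda_k=\operatorname{dist}(G,2a_k\mathbb Z)\in[0,a_k]$ satisfy
$$\Lambda_0=|G|,\qquad\Lambda_{k+1}=a_{k+1}-|\Lambda_k-a_{k+1}|.$$
By (11),
$$c_{j+4}(\Lambda_j)\le Ca_0\sum_{k\ge0}(\sqrt3/2)^k\le Ca_0.$$
Applying (12) with $a=a_j$ and dividing by $a_j$, we find that
$$E_j(v)(\omega)=\sqrt2\cos(\pi\Lambda_j/a_j)=\sqrt2\cos\big(\pi\langle\omega,v\rangle/a_j-\pi/4\big)$$
satisfies $c_{j+5}(E_j)\le C2^j$.

Let $\psi$ be the real even function whose unitary Fourier transform is the square root of the density of $\Omega$. Put $\psi_j(y)=(\pi/a_j)^{Q/2}\psi(\pi y/a_j)$ and $K_j=\psi_j^2$. By Plancherel's theorem, $K_j$ is a probability density with second moment $Qa_j^2/4$. By the symmetry of $\Omega$,
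$$\langle E_j(v),E_j(v')\rangle=\mathbb E_\omega\cos\big(\pi\langle\omega,v-v'\rangle/a_j\big)=\langle\psi_j(\cdot-v),\psi_j(\cdot-v')\rangle.$$
A linear contraction therefore maps $E_j(v)$ to $\Psi_j(v)=\psi_j(\cdot-v)$ for every $v$. Hence
$$c_{j+5}(\Psi_j)\le C2^j.\tag{13}$$

Let $\eta:\mathbb R^Q\to[0,1]$ be measurable. Embed $L^2(\mathbb R^Q)$ isometrically as a space of centered Gaussian variables. Apply this embedding to $\sqrt\eta\,\Psi_j(v)$, then take the modulus and the expectation. The result is $\sqrt{2/\pi}\,(K_j*\eta)(v)^{1/2}$, and by (11) it has cost at most $C2^j$ at layer $j+6$. Square it using (12). Scaling and splitting into positive and negative parts, we obtain for every bounded measurable $\eta$
$$c_{j+7}(K_j*\eta)\le C2^j\|\eta\|_\infty.\tag{14}$$

**Step 6: summing the scales.** Let $\ell=N-7$. Put $f_{\ell+1}=\tilde f$ and $f_j=K_j*f_{j+1}$ for $0\le j\le\ell$. Telescoping gives
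$$f_\ell=\sum_{j=0}^\ell K_j*\eta_j,\qquad\eta_0=f_1,\qquad\eta_j=f_{j+1}-K_{j-1}*f_{j+1}\quad(j\ge1).$$
All the $f_j$ are $C$-Lipschitz and bounded by $\sqrt P$. The moment bound on $K_j$ thus yields
$$\|\eta_j\|_\infty\le CP^22^{-j},\qquad\|\tilde f-f_\ell\|_\infty\le CP^22^{-N}.$$
By (14) and (7), each of the at most $N$ terms satisfies
$$\big|(\nu-\mu)\big(\chi\,(K_j*\eta_j)(z)\big)\big|\le CP^2\sqrt N\,D_N(\mu,\nu).$$
With (10), this proves (a).

For (b), put $F_j=\chi\Psi_j(z)$. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$\big|(\nu-\mu)\big(\chi^2(K_j*\eta_j)(z)\big)\big|\le\|\eta_j\|_\infty\|\nu F_j^2-\mu F_j^2\|_{L^1}\le C\|\eta_j\|_\infty\big\|(\nu F_j^2)^{1/2}-(\mu F_j^2)^{1/2}\big\|_{L^2}.$$
By (13) and (8) with $\varepsilon=2^{-N}$, this is at most $CP^2(\sqrt N\,d^{(j)}+2^{-j-N})$. Here $d^{(j)}$ is the infinite-order distance for a network that does not depend on $\nu$.

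Run these networks, for all $j$ and all three $\zeta_i$, in parallel with equal weights. There are at most $3N$ of them, so the sum of their distances is at most $3N$ times the distance for the combined network. The second form of (10) gives (b). ∎

### 6.3 Proof of Proposition 1

Let $\bar U_m$ now be the matrix whose rows are the E-IGT layers of the nodes, and put $\eta_m=\|A\bar U_m-\mathbb E\bar U_m\|$. Both $\|U_{m+1}-\bar U_{m+1}\|$ and $\|AU_m-\mathbb E\bar U_m\|$ are at most $\|U_m-\bar U_m\|+\eta_m$. It suffices to prove $\mathbb E\eta_m^2=o(n)$.

Let $d_i$ be the degrees, including self-loops. The rows of $\bar U_m$ are independent, and
$$\operatorname{Tr}A^2\le\operatorname{Tr}\mathcal A_{\rm norm}^2=\sum_{i\sim j}\frac1{d_id_j}\le\sum_i\frac1{d_i}.$$
Hence $\mathbb E\|A(\bar U_m-\mathbb E\bar U_m)\|^2=O(1/p)=o(n)$.

It remains to bound $(A-I)1_a$ for each community $a$, of size $n_a$. Put $y_i=1_a(i)\sqrt{d_i/(n_ap)}$. The mean and variance of $d_i$ give $\mathbb E\|y-1_a\|^2=o(n)$. Let $k_i\le d_i$ count the edges at $i$ between $a$ and its complement. Then
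$$\mathbb E\|(\mathcal A_{\rm norm}-I)y\|^2=\mathbb E\sum_i\frac{k_i^2}{d_in_ap}=O(nq/p)=o(n).$$
Since $\|\mathcal A_{\rm norm}\|\le1$, we have $\|(A-I)1_a\|\le J\big(\|(\mathcal A_{\rm norm}-I)y\|+2\|y-1_a\|\big)$, and the claim follows. ∎

### 6.4 Proof of Theorem 3

Write $R=I-A$ and $\mathcal L(\Sigma)=\Sigma-R\Sigma R=A\Sigma+\Sigma A-A\Sigma A$.

**Every read-out is feasible.** Let $U_m^c$ be the rows of color $c$ at layer $m$. Put $V_m=\frac1r\sum_cU_m^c$ and $G_m=\frac1r\sum_cU_m^c(U_m^c)^T$. The output of this layer is $AV_m$, and
$$\frac1r\sum_c(U_m^c-AV_m)(U_m^c-AV_m)^T=G_m-\mathcal L(V_mV_m^T).$$
The modulus does not increase distances between rows. Taking any isometry for $W_N$, we get for $m\le N$
$$0\le\mathcal D(G_{m+1})\le\mathcal D(G_m)-\mathcal D(\mathcal L(V_mV_m^T)).$$
Since $\mathcal D(G_0)=\mathcal D(XX^T)$, summing shows that $\Sigma=\sum_{m\le N}V_mV_m^T$ satisfies (3).

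**A calculus for one layer.** For symmetric matrices, write $H\rightsquigarrow H'$ if some finite family of column vectors $g$ satisfies
$$\sum gg^T\preccurlyeq H,\qquad H'\preccurlyeq\sum|g||g|^T.$$
Such relations can be added and multiplied by positive numbers. Recall that $VV^T\preccurlyeq UU^T$ holds exactly when $V=UM$ for a contraction $M$. So if $UU^T\succcurlyeq H$ and $H\rightsquigarrow H'$, some contraction gives $|UM||UM|^T\succcurlyeq H'$. By Lemma 1, it suffices to construct contractions.

**Lemma 3.** *(a) If $H\succcurlyeq0$ and $b\ge\operatorname{Tr}H$, then $H+b\mathbf J_n\rightsquigarrow H+b\mathbf J_n$.*

*(b) Let $G=G'+b\mathbf J_n$, with $G'\succ0$ and $b>\operatorname{Tr}G'$. Let $H,E$ be symmetric, with $E_{ii}\ge0$ and $E_{ij}\le\sqrt{E_{ii}E_{jj}}$. For all small $\theta>0$,*
$$G-\theta H\rightsquigarrow G-\theta H-\theta E.$$

*Proof.* (a) Write $H=\sum hh^T$. Use the non-negative vectors $(\|h\|\mathbf 1\pm h)/\sqrt2$ and $\sqrt{b-\operatorname{Tr}H}\,\mathbf 1$.

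(b) Put $u_i=\sqrt{E_{ii}}$ and $t_{ij}=(u_iu_j-E_{ij})/2\ge0$. Define $F$ by
$$G-\theta H=F+\theta uu^T+\theta\sum_{i<j}t_{ij}(e_i-e_j)(e_i-e_j)^T.$$
As $F=G+O(\theta)$, part (a) gives $F\rightsquigarrow F$ for small $\theta$. Discard $u$ and use $|e_i-e_j|=e_i+e_j$. The result is $F+\theta\sum_{i<j} t_{ij}(e_i+e_j)(e_i+e_j)^T=G-\theta H-\theta E$. ∎

**Lemma 4.** *Let $r\ge4$ be even, $\Pi=I-\mathbf J_r/r$ and $\kappa=1-2/r$.*

*(a) If $H\rightsquigarrow H'$, then $H\otimes\Pi\rightsquigarrow\kappa H'\otimes\Pi$ and $H\otimes\Pi\rightsquigarrow\kappa H'\otimes\mathbf J_r$.*

*(b) If $H\succcurlyeq0$ and $\beta\ge\operatorname{Tr}H$, then $H\otimes\mathbf J_r+\beta\mathbf J_n\otimes\Pi\rightsquigarrow\kappa H\otimes\Pi$.*

*Proof.* Let $s$ be uniform among the sign vectors in $\mathbb R^r$ with sum zero. Then $\mathbb Es=0$ and $\gamma^2\,\mathbb Ess^T=\Pi$, where $\gamma^2=1-1/r$. Families indexed by $s$ are weighted by the square roots of the probabilities.

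(a) Let the vectors $g$ witness $H\rightsquigarrow H'$. For the first relation, use $g\otimes(e_c-e_{c'})/\sqrt r$ for $c<c'$, together with
$$\sum_{c<c'}(e_c-e_{c'})(e_c-e_{c'})^T=r\Pi,\qquad\sum_{c<c'}(e_c+e_{c'})(e_c+e_{c'})^T=(r-2)I+\mathbf J_r.$$
For the second, use $\gamma\,g\otimes s$.

(b) Write $H=\sum hh^T$ and use $\gamma(h\otimes\mathbf 1+\|h\|\mathbf 1\otimes s)$. Its modulus is $\gamma(\|h\|\mathbf 1\otimes\mathbf 1+h\otimes s)$. The cross terms vanish on averaging over $s$. ∎

**Density.** Let $(Z,\Sigma)$ satisfy (3), and fix $\varepsilon\in(0,1)$. We may assume that the rows of $X$ are distinct. Indeed, an arbitrarily small perturbation makes them distinct and keeps $\sqrt{1-\varepsilon}\,Z$ feasible, and all read-outs are 1-Lipschitz in $X$.

Choose $w$ such that $Xw$ has distinct entries. The vectors $|Xw-t\mathbf 1|$, $t\in\mathbb R$, span $\mathbb R^n$, because the functions $t\mapsto|(Xw)_i-t|$ have distinct kinks. Scaling down a finite spanning family gives $\rho>0$ with
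$$\tfrac12(\varepsilon XX^T+\mathbf J_n)\rightsquigarrow\rho I.\tag{15}$$

Replace $\Sigma$ by $(1-\varepsilon)\Sigma$, and set
$$\beta=\operatorname{Tr}\Sigma,\qquad G'=(1-\varepsilon)XX^T+\rho I,\qquad G=G'+b\mathbf J_n,\qquad E=G-\mathcal L(\Sigma)-2\beta\mathbf J_n.$$
For $i\ne j$, the number $\mathcal D(E)_{ij}$ is at least $2\rho$ and does not depend on $b$. As $b\to\infty$,
$$E_{ii}E_{jj}-E_{ij}^2=b\,\mathcal D(E)_{ij}+O(1).$$
Fix $b$ large enough for Lemma 3(b) to apply with $H=\Sigma+2\beta\mathbf J_n$. Note that $H+E=G+R\Sigma R$. Then fix $\theta\in(0,1)$ small enough for that lemma and for $\theta\Sigma\preccurlyeq\rho I$. These choices do not depend on $r$.

The state that each layer will reproduce is
$$\Gamma=G\otimes\Pi+\theta\Sigma\otimes\mathbf J_r.$$
Since $I-\hat A=I\otimes\Pi+R\otimes\mathbf J_r/r$,
$$(I-\hat A)\Gamma(I-\hat A)=G\otimes\Pi+\theta R\Sigma R\otimes\mathbf J_r.$$
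Split this matrix into three parts. Lemmas 3 and 4 give
$$\begin{aligned}
(G-\theta H)\otimes\Pi&\rightsquigarrow\kappa\big((1-\theta)G-\theta R\Sigma R\big)\otimes\Pi,\\
\theta(\Sigma+\beta\mathbf J_n)\otimes\Pi&\rightsquigarrow\kappa\theta\,\Sigma\otimes\mathbf J_r,\\
\theta\big(R\Sigma R\otimes\mathbf J_r+\beta\mathbf J_n\otimes\Pi\big)&\rightsquigarrow\kappa\theta\,R\Sigma R\otimes\Pi.
\end{aligned}$$
Adding these relations, we get $(I-\hat A)\Gamma(I-\hat A)\rightsquigarrow\lambda\Gamma$, where $\lambda=\kappa(1-\theta)$.

To start the cascade, take $B^2=b+1$. The input has Gram matrix $(XX^T+B^2\mathbf J_n)\otimes I$. After applying $I-\hat A$, its Gram matrix dominates
$$\big((1-\varepsilon)XX^T+b\mathbf J_n\big)\otimes\Pi+(\varepsilon XX^T+\mathbf J_n)\otimes\Pi.$$
Apply Lemmas 3(a) and 4(a) to the first term. By (15) and Lemma 4(a), one half of the second term yields $\kappa\rho I\otimes\Pi$, and the other half yields $\kappa\rho I\otimes\mathbf J_r$. Thus layer 1 can be given a Gram matrix at least $\kappa\Gamma$. By induction, layer $m$ can be given one at least $\kappa\lambda^{m-1}\Gamma$.

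Finally, $\hat A\Gamma\hat A=\theta A\Sigma A\otimes\mathbf J_r$. The colored IGT therefore satisfies
$$SS^T\succcurlyeq\kappa\theta\,\frac{1-\lambda^N}{1-\lambda}\,A\Sigma A.$$
The scalar factor tends to 1 as $r,N\to\infty$. For large $r$ and $N$, we obtain $SS^T\succcurlyeq(1-\varepsilon)^2ZZ^T$, so $(1-\varepsilon)Z$ is a read-out. ∎

### 6.5 Proof of Corollary 1

Coupling the colors gives $\mathcal W_2(\hat\mu,\hat\nu)\le\mathcal W_2(\mu,\nu)$. By (1), every read-out is 1-Lipschitz for $\mathcal W_2$, which proves necessity.

For sufficiency, we may assume that the laws are distinct. Shrink the $s_a$ slightly and append small multiples of distinct basis vectors. The inequalities (4) become strict and the $s_a$ become affinely independent; the added coordinates are discarded at the end. By the Lipschitz bound, we may also replace each $\mu_a$ by a nearby uniform empirical law.

List the points of these empirical laws as the rows of $X$, and let $A$ average within each of the $K$ blocks. The colored IGT on block $a$ is then $\bar S^N\hat\mu_a$. Let $Z$ have rows $s_a$ on block $a$. By Theorem 3, it remains to verify (3).

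For each pair $a\ne b$, Kantorovich duality gives functions $\varphi_{ab}$ on block $a$ and $\varphi_{ba}$ on block $b$, both of mean zero, with
$$\mathcal W_2^2(\mu_a,\mu_b)+\varphi_{ab}(i)+\varphi_{ba}(j)\le\|x_i-x_j\|^2.$$
For $i$ in block $a$, affine independence gives a unique $v_i\in\operatorname{span}\{s_a-s_b:b\ne a\}$ such that
$$2\langle s_a-s_b,v_i\rangle=\varphi_{ab}(i)\quad\text{for all }b\ne a.$$
By linearity, the matrix $V$ with rows $v_i$ satisfies $AV=0$.

Take $\Sigma=(Z+V)(Z+V)^T$. Then $A\Sigma A=ZZ^T$ and $\mathcal L(\Sigma)=\Sigma-VV^T$. For $i$ in block $a$ and $j$ in block $b$,
$$\mathcal D(\mathcal L(\Sigma))_{ij}=\|s_a-s_b\|^2+2\langle s_a-s_b,v_i-v_j\rangle.$$
This vanishes if $a=b$. Otherwise it equals $\|s_a-s_b\|^2+\varphi_{ab}(i)+\varphi_{ba}(j)$, which is at most $\|x_i-x_j\|^2$. ∎

### 6.6 Proof of Theorem 4

By Kirszbraun's extension theorem, property 2 applies to maps that are defined and 1-Lipschitz only on the union of the two supports. By property 3,
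$$\Delta(X,Y+v)=\Delta(X,Y)-2\langle v,\mathbb EX-\mathbb EY\rangle+\|v\|^2.\tag{16}$$
The same identity holds for $\mathcal W_2^2$, and for $\mathbb E\|X-Y\|^2$ under any coupling.

**Lower bound.** By (16), we may assume that the supports are disjoint. Let $p_i$ be the points of their union. For small $\eta>0$, the map $p_i\mapsto(\sqrt{1-\varepsilon}\,p_i,\eta e_i)$ is 1-Lipschitz, and it retains at least a fraction $1-\varepsilon$ of $\mathcal W_2^2$. We may therefore assume that the $p_i$ are linearly independent.

Choose Kantorovich potentials with $\varphi(x)+\psi(y)\le\|x-y\|^2$ and $\mathbb E\varphi(X)+\mathbb E\psi(Y)=\mathcal W_2^2$. By linear independence, some vector $v$ satisfies $2\langle v,x\rangle=\varphi(x)$ on the first support and $-2\langle v,y\rangle=\psi(y)$ on the second. For $0<\theta<1$,
$$\|x-y-\theta v\|^2=\|x-y\|^2-\theta(\varphi(x)+\psi(y))+\theta^2\|v\|^2\ge(1-\theta)\|x-y\|^2.$$
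Hence the map $x\mapsto\sqrt{1-\theta}\,x$, $y+\theta v\mapsto\sqrt{1-\theta}\,y$ is well defined and 1-Lipschitz.

Put $f(t)=\Delta(\sqrt tX,\sqrt tY)$. Scaling this construction by $\sqrt t$ and using (16), we get
$$f(t)\ge t\theta\big(\mathcal W_2^2-\theta\|v\|^2\big)+f((1-\theta)t).$$
Iterating and using $f\ge0$ gives $f(1)\ge\mathcal W_2^2-\theta\|v\|^2$. Let $\theta\to0$.

**Upper bound.** Let an optimal coupling have atoms $(x_k,y_k)$, indexed by a random integer $k$. Choose $u\in\mathbb R^2$ with $\|u\|\ge\max_k\|x_k-y_k\|$. On the circle with center $u$ through the origin, choose points $v_k$ with $\|v_k\|=\|x_k-y_k\|$.

In $\mathbb R\times\mathbb R^2$, set $X'=(Tk,0)$ and $Y'=(Tk,v_k)$. For large $T$, a 1-Lipschitz map sends $(X',Y')$ to $(X,Y)$. Put $Y''=Y'-(0,u)$, so that $\|X'-Y''\|=\|u\|$ for every $k$.

For large $T'$, a 1-Lipschitz map sends the pair $((T'k,0),(T'k,u))$ to $(X',Y'')$. The former pair differs by a translation, so its divergence is $\|u\|^2$ by properties 1 and 3. Thus $\Delta(X',Y'')\le\mathbb E\|X'-Y''\|^2$. Translating back with (16),
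$$\Delta(X,Y)\le\Delta(X',Y')\le\mathbb E\|X'-Y'\|^2=\mathcal W_2^2.\qquad∎$$
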